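\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hfs}{\hat f^s}
\newcommand{\hft}{\hat f^t}
\newcommand{\rU}{\overline{U}}
\newcommand{\ralpha}{\overline{\alpha}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\emax}{\epsilon_{\mathcal N}}
\newcommand{\egen}{\epsilon_{\Gamma}}

\title{Performance Bounds for Domain Adaptation on Graphs:\\ A Short Proof and Smaller Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Domain adaptation methods use the labels of one data set to classify a second, differently distributed one. When both data sets are represented by graphs, a theorem of Vural bounds the target error of algorithms that give the two label functions similar Fourier coefficients. The original proof compares the graphs through a cover of their parameter space, and then solves a recursion for the errors on successive layers of the target graph. In this work, we give a short, self-contained proof of the full theorem that needs neither the cover nor the recursion. We first compare the spectra of the graphs using only the fact that their edges are short. We then bound the error at each target node by one application of the Cauchy--Schwarz inequality along a greedily chosen path to a labeled node. The resulting constants never exceed the original ones. They involve neither the similarity of the data manifolds nor the ratio between the largest and smallest numbers of neighbors.
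\end{abstract}

\section{Introduction}
\label{sec:intro}

In many classification problems, labels are plentiful for a source data set and scarce for the target data set of interest. If both are represented by graphs, information can be carried from one to the other in the frequency domain. One looks for a function on the target graph that fits the known labels and whose Fourier coefficients are close to those of the source label function. Vural \cite{Vural} bounded the error of such an estimate for graphs sampled from two manifolds with a common parameter space. The result appears in summary form as Theorem~1 of \cite{Vural} and with explicit constants as Theorem~2.

Most of the original proof is spent on two tasks. To compare the edge weights of the graphs, it covers the samples by balls in the parameter space, moves the endpoints of each edge to the centers of these balls, and applies an assumption on the distortion between the manifolds. To estimate the error, it divides the target graph into layers according to the distance from the labeled nodes, bounds the error norm of each layer in terms of the preceding one, and solves this recursion.

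We replace each task by one observation. First, the source and target lengths of a common edge both lie in a short interval starting at zero. The length of this interval is already at most the bound that the cover produces. Second, from any target node one can walk down through the layers, always moving to the neighbor at which the error changes least. If $K$ edges are available at a step, the square of the chosen change is at most $1/K$ times the sum of the $K$ squared changes. This gives the required dependence on the numbers of neighbors from a single path. Apart from these observations, the proof uses the spectral theorem for symmetric matrices and the Cauchy--Schwarz and triangle inequalities.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:analysis} describes the setting, states the theorem and interprets the new constants, and Section~\ref{sec:conclusion} concludes. The theorem is derived from two lemmas in Appendix~\ref{app:theorem}, and these are proved in Appendix~\ref{app:lemmas}.

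\section{Related Work}
\label{sec:related}

The setting and the theorem are due to Vural \cite{Vural}. So is the overall plan, which passes from edge weights to eigenvalues, then to rates of variation, and finally to the error. The passage from eigenvalues to rates of variation originates in the work of Pilanc{\i} and Vural \cite[Proposition~1]{PV}; we carry it out with one identity. Like \cite{Vural}, we compare eigenvalues through a row-sum estimate and Weyl's inequality \cite{HJ}, and we include their standard proofs. We know of no proof of the full theorem other than the original one.

Several works bound the norm of a function that vanishes on a set of nodes in terms of its variation. The closest of these Poincar\'e inequalities is that of F\"uhr and Pesenson \cite[Theorem~1.1 and Corollary~1.5]{FP}, which also uses layers and offers another route to the second half of the theorem. Its proof again derives a recursion between the norms on consecutive layers, solves it by induction, and applies H\"older's inequality. We compare their constant with ours in Section~\ref{ssec:bounds}.

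Applying the Cauchy--Schwarz inequality along a path is a classical technique; see Diaconis and Stroock \cite{DS}, Chung \cite[Lemma~1.9]{Chung} and, for functions vanishing on a set, Lenz, Stollmann and Stolz \cite[Theorem~3.2]{LSS}. Related estimates are used for label prediction by Herbster and Pontil \cite{HP}. However, an arbitrary shortest path does not register how many neighbors a node has, and it falls short of the bound of \cite{Vural} even with a single unlabeled layer. Our Lemma~\ref{lem:path} is the classical argument with the path chosen according to the function. Function-dependent paths also occur in other problems, for instance as the steepest ascent paths of \cite{ANP}.

\section{Theoretical Analysis of Graph Domain Adaptation}
\label{sec:analysis}

\subsection{Overview of Frequency Analysis on Graphs}

Consider an undirected graph with nodes indexed by $1,\dots,N$, edge set $E$, and symmetric weight matrix $W$, whose entries are positive on edges and zero elsewhere. Its Laplacian is $L=D-W$, where $D$ is diagonal with $D_{ii}=\sum_j W_{ij}$. The \emph{rate of variation} of a signal $f\in\R^N$ is
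\begin{equation}
\label{eq:energy}
f^TLf=\sum_{\{i,j\}\in E}W_{ij}(f_i-f_j)^2=\frac12\sum_{i,j=1}^N W_{ij}(f_i-f_j)^2 .
\end{equation}
Thus $\sqrt{f^TLf}$ is the Euclidean norm of a vector that depends linearly on $f$, and it obeys the triangle inequality. A \emph{Fourier basis} is an orthonormal basis $u_1,\dots,u_N$ of eigenvectors of $L$, ordered so that the eigenvalues, or \emph{frequencies}, satisfy $0=\lambda_1\le\dots\le\lambda_N$.

\subsection{Notation and Setting}
\label{ssec:setting}

We work in the setting of \cite{Vural}. Superscripts $s$ and $t$ refer to the source and the target graph, each of which has $N$ nodes. The true label functions are $f^s,f^t\in\R^N$. The columns of $\rU^s,\rU^t\in\R^{N\times R}$ are the first $R$ vectors of the two Fourier bases.

The nodes are points $x_i^s=g^s(\gamma_i^s)$ and $x_i^t=g^t(\gamma_i^t)$. Here $g^s$ and $g^t$ map a Banach space $\Gamma$ of parameters onto data manifolds in Hilbert spaces, and are Lipschitz with constants $M_s$ and $M_t$. Source edges have weights $W^s_{ij}=\phi(\|x_i^s-x_j^s\|)$ and target edges have weights $W^t_{ij}=\phi(\|x_i^t-x_j^t\|)$. The kernel $\phi:[0,\infty)\to(0,\infty)$ is nonincreasing and $L_\phi$-Lipschitz, and $\phi_0=\phi(0)$. The longest edge, measured in the parameter space, has length
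\[
\emax=\max\Big(\max_{\{i,j\}\in E^s}\|\gamma_i^s-\gamma_j^s\|,\ \max_{\{i,j\}\in E^t}\|\gamma_i^t-\gamma_j^t\|\Big).
\]
Let $c_i$ be the number of indices $j$ for which $\{i,j\}$ is an edge of both graphs, and $c_i'$ the number for which it is an edge of exactly one. In the notation of \cite{Vural}, $c_i=\beta_i^sK_i^s$ and $c_i'=(1-\beta_i^s)K_i^s+(1-\beta_i^t)K_i^t$.

As in \cite{Vural}, every connected component of the target graph contains a labeled node. The target nodes therefore fall into nonempty layers $I_0,\dots,I_Q$, where $I_0$ consists of the labeled nodes and $I_q$ of the nodes at hop distance $q$ from $I_0$. Put $n_q=|I_q|$. For $q\geq1$, let $K_q^{\min}$ be the least number of neighbors that a node of $I_q$ has in $I_{q-1}$. For $q<Q$, let $K_q^{\max}$ be the greatest number of neighbors that a node of $I_q$ has in $I_{q+1}$. All of these numbers are at least $1$. Let $\wmin$ be the least weight of an edge joining consecutive layers. We assume $Q\ge1$, since otherwise no label needs to be estimated.

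\subsection{Performance Bounds}
\label{ssec:bounds}

The constants of \cite{Vural} contain two more parameters. One is $A=\max(|1-A_l|,|A_u-1|)$, where $A_l$ and $A_u$ are assumed lower and upper bounds on $\|g^t(\gamma)-g^t(\gamma')\|/\|g^s(\gamma)-g^s(\gamma')\|$. The other is $\egen=\emax+2\max_i\epsilon_{m_i}$, where $\epsilon_{m_i}$ is the least radius of a ball in a given cover that contains both $\gamma_i^s$ and $\gamma_i^t$. We will need only that $A\ge0$ and $\egen\ge\emax$. The original constants are
\begin{equation}
\label{eq:old}
\begin{gathered}
\Delta_W=L_\phi(AM_s+M_s+M_t)\,\egen,\qquad
\rho_{\max}=2\max_i\,(c_i\Delta_W+c_i'\phi_0),\\
\kappa=\sum_{q=1}^Q\frac{n_q}{K_q^{\min}}\Big(1+\sum_{l=1}^{q-1}\prod_{m=l}^{q-1}n_m\frac{K_m^{\max}}{K_m^{\min}}\Big),
\end{gathered}
\end{equation}
and the constants produced by our proof are
\begin{equation}
\label{eq:new}
\Delta_*=L_\phi\max(M_s,M_t)\,\emax,\qquad
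\rho_*=2\max_i\,(c_i\Delta_*+c_i'\phi_0),\qquad
\kappa_*=\sum_{q=1}^Q n_q\sum_{l=1}^q\frac1{K_l^{\min}}.
\end{equation}
The following statement is \cite[Theorem~2]{Vural}, except for its last sentence, which is an addition.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{ssec:setting}, let $\hfs=\rU^s\ralpha^s$ and $\hft=\rU^t\ralpha^t$, where $\|\ralpha^s\|,\|\ralpha^t\|\le C$ and $\|\ralpha^s-\ralpha^t\|\le\Delta_\alpha$. Suppose that neither estimate has a nonzero Fourier coefficient at a frequency above $\lambda_R\ge0$. Then
\begin{equation}
\label{eq:variation}
\big|(\hfs)^TL^s\hfs-(\hft)^TL^t\hft\big|\le C^2\rho_{\max}+2C\lambda_R\Delta_\alpha .
\end{equation}
Suppose also that $\hfs=f^s$, that $\hft$ equals $f^t$ on $I_0$, and that $(f^t)^TL^tf^t\le B$. Then
\begin{equation}
\label{eq:Bhat}
(\hft)^TL^t\hft\le\hat B:=(f^s)^TL^sf^s+C^2\rho_{\max}+2C\lambda_R\Delta_\alpha
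\end{equation}
and
\begin{equation}
\label{eq:error}
\|\hft-f^t\|^2\le\frac{\kappa}{\wmin}\Big(\sqrt B+\sqrt{\hat B}\Big)^2 .
\end{equation}
Furthermore, $\rho_*\le\rho_{\max}$ and $\kappa_*\le\kappa$, and all three bounds hold with $\rho_*$ and $\kappa_*$ in place of $\rho_{\max}$ and $\kappa$.
\end{theorem}

The proof is given in Appendix~\ref{app:theorem}. The summary form \cite[Theorem~1]{Vural} consists of \eqref{eq:Bhat} and \eqref{eq:error}, with \eqref{eq:old} abbreviated to $\rho_{\max}=O(\Delta_W+\phi_0)$ and $\kappa=O\big(\mathrm{poly}(K^{\max}/K^{\min})/K^{\min}\big)$. Here $K^{\min}=\min_qK_q^{\min}$ and $K^{\max}=\max_qK_q^{\max}$, and the dependence on $c_i$, $c_i'$, $Q$ and the layer sizes is suppressed. Theorem~\ref{thm:main} therefore covers both forms.

The constants in \eqref{eq:new} show which parameters the bound needs. Since $\rho_*$ contains neither $A$ nor the radii $\epsilon_{m_i}$, the distortion assumption and the cover can be dropped, and the nodes of the two graphs may be paired in any order. Likewise, $\kappa_*$ does not contain the numbers $K_q^{\max}$, and it is at most $NQ/K^{\min}$.

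The gain can be large. Take an $n\times n$ grid, $n\geq3$, with one labeled corner. Then $\kappa_*\le\sum_q q\,n_q=n^2(n-1)$, while the term $q=n-1$, $l=1$ of $\kappa$ alone equals $2^{n-2}n!$. For comparison, the inequality of \cite{FP}, applied with unit weights, gives the expression for $\kappa$ with every layer size replaced by $1$, up to a factor $2$ from counting each edge twice. This is still exponential in $n$ on the grid, but it is smaller than $\kappa_*$ on a large star with a labeled center. Neither of the two improvements of $\kappa$ thus dominates the other.

\section{Conclusion}
\label{sec:conclusion}

We have given a short proof of Vural's performance bound for domain adaptation on graphs. The comparison of the spectra needs only an upper bound on the edge lengths, and the error estimate needs only one path from each node to the labeled set. The same argument removes the assumption on the distortion between the manifolds, bounds the error at each individual node, and replaces a topological constant that can grow exponentially with the number of layers by one that is at most $NQ/K^{\min}$.

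\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:theorem}

We prove the bounds with $\rho_*$ and $\kappa_*$ in Sections~\ref{app:variation} and~\ref{app:error}, and pass to the original constants in Section~\ref{app:constants}.

\subsection{Comparing the rates of variation}
\label{app:variation}

The first lemma, proved in Appendix~\ref{pf:spectra}, compares the frequencies of the two graphs.

\begin{lemma}
\label{lem:spectra}
For $k=1,\dots,N$ we have $|\lambda_k^s-\lambda_k^t|\le\rho_*$.
\end{lemma}

Write $a=\ralpha^s$ and $b=\ralpha^t$, and let $\Lambda^s,\Lambda^t$ be the diagonal matrices of the first $R$ frequencies. Then
\[
(\hfs)^TL^s\hfs-(\hft)^TL^t\hft
=a^T\Lambda^sa-b^T\Lambda^tb
=a^T(\Lambda^s-\Lambda^t)\,b+(a-b)^T(\Lambda^sa+\Lambda^tb).
\]
By Lemma~\ref{lem:spectra}, the first term on the right has absolute value at most $C^2\rho_*$. The bound on the frequencies gives $\|\Lambda^sa\|,\|\Lambda^tb\|\le\lambda_RC$, so the second has absolute value at most $2C\lambda_R\Delta_\alpha$. This proves \eqref{eq:variation} with $\rho_*$, and \eqref{eq:Bhat} with $\rho_*$ follows when $\hfs=f^s$.

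\subsection{Bounding the target error}
\label{app:error}

The second lemma, proved in Appendix~\ref{pf:path}, concerns the target graph alone.

\begin{lemma}
\label{lem:path}
If $e\in\R^N$ vanishes on $I_0$ and $j\in I_q$ with $q\ge1$, then
\[
e_j^2\le\frac{e^TL^te}{\wmin}\sum_{l=1}^q\frac1{K_l^{\min}} .
\]
\end{lemma}

Apply the lemma to $e=\hft-f^t$ and sum over the unlabeled nodes $j$. This gives $\|e\|^2\le\kappa_*\,e^TL^te/\wmin$. By the triangle inequality, $\sqrt{e^TL^te}\le\sqrt B+\sqrt{\hat B}$. Hence \eqref{eq:error} holds with $\rho_*$ and $\kappa_*$.

\subsection{Recovering the original constants}
\label{app:constants}

The right-hand sides of \eqref{eq:variation}--\eqref{eq:error} are nondecreasing in both constants, so it remains to show that $\rho_*\le\rho_{\max}$ and $\kappa_*\le\kappa$. The first inequality holds because $A\ge0$ and $\egen\ge\emax$ imply $\Delta_*\le\Delta_W$. For the second, a node has at most $n_m$ neighbors in $I_m$, so $K_{m+1}^{\min}\le n_m\le n_mK_m^{\max}$ for $m<Q$. Therefore, for $1\le l\le q\le Q$,
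\[
\frac1{K_l^{\min}}
=\frac1{K_q^{\min}}\prod_{m=l}^{q-1}\frac{K_{m+1}^{\min}}{K_m^{\min}}
\le\frac1{K_q^{\min}}\prod_{m=l}^{q-1}n_m\frac{K_m^{\max}}{K_m^{\min}},
\]
where the products equal $1$ if $l=q$. Multiplying by $n_q$ and summing over $l$ and $q$ gives $\kappa_*\le\kappa$. \qed

\section{Proofs of the Lemmas in Appendix \ref{app:theorem}}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:spectra}}
\label{pf:spectra}

\begin{proof}
If $\{i,j\}$ is an edge of both graphs, then $\|x_i^s-x_j^s\|$ and $\|x_i^t-x_j^t\|$ both lie in the interval $[0,\max(M_s,M_t)\,\emax]$, and so $|W_{ij}^s-W_{ij}^t|\le\Delta_*$. If it is an edge of exactly one graph, then $|W_{ij}^s-W_{ij}^t|\le\phi_0$. By \eqref{eq:energy} and $\frac12(v_i-v_j)^2\le v_i^2+v_j^2$, every unit vector $v$ thus satisfies
\[
|v^TL^sv-v^TL^tv|
\le2\sum_iv_i^2\sum_j|W_{ij}^s-W_{ij}^t|
\le2\max_i\,(c_i\Delta_*+c_i'\phi_0)=\rho_* .
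\]
The $k$-dimensional span of $u_1^s,\dots,u_k^s$ contains a unit vector $v$ orthogonal to the $k-1$ vectors $u_1^t,\dots,u_{k-1}^t$. For this vector,
\[
\lambda_k^t\le v^TL^tv\le v^TL^sv+\rho_*\le\lambda_k^s+\rho_* .
\]
Exchanging $s$ and $t$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
\label{pf:path}

\begin{proof}
Start at $j_q=j$. For $l=q,\dots,1$, let $j_{l-1}$ be a neighbor of $j_l$ in $I_{l-1}$ at which the value of $e$ is closest to $e_{j_l}$, and put $\delta_l=e_{j_l}-e_{j_{l-1}}$. Since $e_{j_0}=0$, we have $e_j=\delta_1+\dots+\delta_q$.

At least $K_l^{\min}$ edges join $j_l$ to $I_{l-1}$. By the choice of $j_{l-1}$, each of them contributes at least $\wmin\delta_l^2$ to the sum over edges in \eqref{eq:energy} for $e^TL^te$. Different values of $l$ give different edges, so $\wmin\sum_lK_l^{\min}\delta_l^2\le e^TL^te$. The Cauchy--Schwarz inequality now yields
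\[
e_j^2\le\Big(\sum_{l=1}^qK_l^{\min}\delta_l^2\Big)\Big(\sum_{l=1}^q\frac1{K_l^{\min}}\Big)
\le\frac{e^TL^te}{\wmin}\sum_{l=1}^q\frac1{K_l^{\min}} .\qedhere
\]
\end{proof}

\end{document}
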